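\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\CCTE}{CCTE}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\Pac}{\mathscr P_{\rm ac}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

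\title{\textbf{Estimation of the covariate conditional tail expectation without regularity assumptions: a distribution-free depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
The depth-based Covariate-Conditional-Tail-Expectation ($\CCTE$) is the mean of a cost over the least deep values of a vector of risk factors. Known estimation guarantees depend on the regularity of the law of these factors. We show that this dependence can be removed. In every dimension we construct an affine invariant depth, with convex central regions, whose lower level set at level $\alpha$ has probability exactly $\alpha$. This set can be estimated from $n$ observations with relative error of order $(n\alpha)^{-\gamma}$, uniformly over all levels and all laws with a density, where $\gamma>0$ depends only on the dimension. The $\CCTE$ of a bounded cost is then uniformly estimable if and only if $n\alpha\to\infty$, as on the real line. For the Mahalanobis and halfspace depths, the worst-case error does not tend to zero even at a fixed level. We also prove that in dimension at least two no depth with ellipsoidal regions attains the univariate rate: its minimax risk is at least $n^{-1/2}e^{c\sqrt{\log n}}$.

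\tableofcontents

\section{Introduction}

A tail risk measure summarizes what happens in a prescribed small fraction $\alpha$ of the scenarios. With one risk factor, these scenarios are delimited by quantiles. If the law is continuous, order statistics recover the tail region up to a set whose probability is of order $\alpha(n\alpha)^{-1/2}$, and the constant does not depend on the law. The mean of a bounded cost over the tail can therefore be estimated as soon as $n\alpha$ is large, with no assumption to check.

With $d\ge2$ risk factors $X\sim P$, the tail region has to be chosen. Di Bernardino, Lalo\"e and Servien \cite{DLS} used level sets of the distribution function. In order to treat all directions alike, Armaut, Diel and Lalo\"e \cite{ADL} used a depth function $D$ in the sense of Zuo and Serfling \cite{ZS}. For a cost $Y$, they defined
\[
\CCTE_{D,\alpha}(Y,X)=\E[Y\mid X\in\LL_D(\alpha)],\qquad \LL_D(\alpha)=\{x:D(x,P)\le\alpha\}.
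\]
Their general theorem is conditional. Its hypothesis \textbf{(H0)} asks for a rate at which $P[\LL_n(\alpha)\Delta\LL_D(\alpha)]$ tends to zero, where $\LL_n(\alpha)$ is the estimated level set. They verify it for the Mahalanobis depth, at a fixed level and for a fixed law with four moments and a density in $\mathbb L^p$, $p>1$. They also observe that the error grows as $\alpha$ decreases.

Other results on depth regions depend on the law as well. Brunel \cite{Bru} obtains the parametric rate in Hausdorff distance for halfspace depth regions, under lower bounds on the marginal densities. Einmahl, Li and Liu \cite{ELL} and He and Einmahl \cite{HE} treat extreme levels under regular variation. The Monge--Kantorovich regions of Chernozhukov et al.\ \cite{CGHH} have a prescribed probability content, but they are not affine equivariant and their consistency is proved for each law separately. Tukey's statistically equivalent blocks \cite{Tuk} have a distribution-free content, but they are cut by ordering functions supplied in advance.

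This raises the question of whether some depth satisfies \textbf{(H0)} in the way univariate quantiles do, for all laws at once and down to levels of order $1/n$. Without affine invariance, balls centred at the origin would do. With it, the position and shape of the region must be learned from the data. The law may then put much of its mass in a layer around the boundary that is far thinner than the estimation error. This is why the Mahalanobis and halfspace depths fail (Proposition \ref{prop:classical}).

We answer the question positively (Theorem \ref{thm:main}), and the resulting condition $n\alpha\to\infty$ is optimal (Corollary \ref{cor:ccte}). To our knowledge, no such depth was known even at one fixed level in the plane. The depth is assembled from new location and shape functionals, which order the points in the tail in a way that can be learned uniformly over all laws (Theorem \ref{thm:ellipsoid}). At a fixed level, one such functional gives ellipsoidal regions with a distribution-free polynomial rate. We show that for ellipsoidal regions this rate can never be $n^{-1/2}$ (Theorem \ref{thm:lower}).

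Several tools come from other fields. We use a variant of the radial isotropic position of Tyler \cite{Tyl}, Barthe \cite{Bar} and Forster \cite{For}, and we prove its stability by the majorization argument of Hamilton and Moitra \cite{HM}. The idea of using this position repeatedly, each time settling a fixed fraction of a family of hyperplanes, appears in Hopkins et al.\ \cite{HKLM} and in Diakonikolas, Kane and Tzamos \cite{DKT}. There, the point to be located is given in advance. Here it has to be defined, equivariantly, so that independent samples agree on it. This requirement resembles the approximate replicability of Hopkins, Impagliazzo and Ye \cite{HIY}, without shared randomness. Iterating centerpoints goes back to Clarkson et al.\ \cite{CEMST}, and our lower bound uses T\'oth's sets with many halving lines \cite{Tot}.

Section \ref{sec:not} fixes the notation and Section \ref{sec:main} states the results. Section \ref{sec:ill} illustrates the failure of the two classical depths. The main proofs are in Section \ref{sec:proofs}.

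\section{Notations and definitions}\label{sec:not}

\subsection{General notations}

Throughout, $d\ge2$ and $\Pac$ is the set of laws on $\R^d$ that have a Lebesgue density. We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the dimension and may change from line to line. Estimators may use auxiliary randomization.

We use the Vapnik--Chervonenkis inequality \cite{VC} in the following form. If $\hat\pi$ is the empirical measure of $N$ independent draws from a law $\pi$, and $\mathcal C$ is a class of sets of finite VC dimension, then
\begin{equation}\label{eq:VC}
\PP\Big[\sup_{H\in\mathcal C}|\hat\pi(H)-\pi(H)|>\eps\Big]\le C'e^{-c'N},
\end{equation}
where $c',C'>0$ depend only on $\eps$ and on that dimension. We also use Le Cam's two-point bound. If a parameter differs by $\Delta$ between two laws of the data at total variation distance $v$, then every estimator has mean absolute error at least $\Delta(1-v)/2$ under one of them.

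\subsection{Depth functions}

\begin{definition}\label{def:depth}
A \emph{calibrated depth} is a map $D:\R^d\times\Pac\to[0,1]$ such that:
\begin{itemize}
\item[\textbf{(D1)}] $D(gx,P\circ g^{-1})=D(x,P)$ for every affine bijection $g$;
\item[\textbf{(D2)}] if $P$ is centrally symmetric, then $D(\cdot,P)$ is maximal at its centre;
\item[\textbf{(D3)}] the sets $\{D(\cdot,P)\ge\alpha\}$ are closed and convex;
\item[\textbf{(D4)}] $D(x,P)\to0$ as $|x|\to\infty$;
\item[\textbf{(D5)}] $P[\LL_D(\alpha)]=\alpha$ for every $\alpha\in(0,1)$.
\end{itemize}
\end{definition}

The first four conditions are the axioms of \cite{ZS} for central symmetry, with monotonicity along rays strengthened to convexity. Note that \textbf{(D2)} follows from \textbf{(D1)} and \textbf{(D3)}. Condition \textbf{(D5)} makes the $\CCTE$ an average over a fraction $\alpha$ of the scenarios. Other depths are compared on this scale through the rank transform of Liu and Singh \cite{LS},
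\[
D^\circ(x,P)=P[D(\cdot,P)\le D(x,P)].
\]

Let $\mathcal Q$ be the set of quadratic polynomials on $\R^d$ with positive definite Hessian, taken modulo constants. For $q\in\mathcal Q$ and $P\in\Pac$, put
\[
\bar q=\frac{q}{(\det\nabla^2q)^{1/d}},\qquad R_q(x)=P[q\ge q(x)],\qquad T_q(\beta)=\{R_q<\beta\}.
\]
Giving $\bar q$ amounts to giving a centre and a shape matrix, and $R_q$ is the corresponding Mahalanobis rank. For $\beta\in(0,1]$, the set $T_q(\beta)$ has probability $\beta$. Its complement is a closed ellipsoid, possibly reduced to a point.

Let $D_{n_1}$ be an estimator of $D(\cdot,P)$ built from $n_1$ observations of $X$, and let $\LL_{n_1}(\alpha)=\{D_{n_1}\le\alpha\}$. Given an independent sample $(Y_i,X_i)_{i\le n_2}$, the estimator of \cite{ADL} is
\[
\widehat{\CCTE}{}^{\,n_1,n_2}_{D,\alpha}=\frac{\sum_{i\le n_2}Y_i\ind_{X_i\in\LL_{n_1}(\alpha)}}{\sum_{i\le n_2}\ind_{X_i\in\LL_{n_1}(\alpha)}}\qquad(0/0=0).
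\]
We do not require $D_{n_1}$ to be a plug-in estimator. Finally, the minimax risk is
\[
\mathcal R_n(D,\alpha)=\inf_{\hat C}\ \sup\ \E\big|\hat C-\CCTE_{D,\alpha}(Y,X)\big|.
\]
The infimum is over estimators based on $n$ independent copies of $(Y,X)$. The supremum is over all joint laws such that $0\le Y\le1$ and $X$ has a density.

\section{Main results}\label{sec:main}

\subsection{Distribution-free consistency of the CCTE}\label{sec:ccte}

Our main theorem gives \textbf{(H0)} with constants that depend neither on the law nor on the level.

\begin{theorem}\label{thm:main}
There exist a calibrated depth $D^*$, estimators $D_n^*$, and constants $C,\gamma>0$ depending only on $d$, such that for all $P\in\Pac$, $n\ge1$, $\alpha\in(0,1)$ and $\eps\in(0,1]$,
\[
\PP\Big[P[\LL_n(\alpha)\,\Delta\,\LL_{D^*}(\alpha)]>\eps\alpha\Big]\le\frac{C}{\eps\,(n\alpha)^\gamma}.
\]
If $P$ is elliptically symmetric, then $D^*(\cdot,P)$ is the Mahalanobis rank defined by the centre and shape of $P$.
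\end{theorem}

\begin{corollary}\label{cor:ccte}
(i) Let $P\in\Pac$, $Y\in\mathbb L^r$ with $r\in[2,\infty]$, and $M=\alpha^{-1/r}\|Y\|_r$. For all $n_1,n_2\ge1$, $\alpha\in(0,1)$ and $\eps\in(0,1]$,
\[
\PP\Big[\big|\widehat{\CCTE}{}^{\,n_1,n_2}_{D^*,\alpha}-\CCTE_{D^*,\alpha}\big|>\eps M\Big]\le\frac{C}{\eps^{1/(1-1/r)}(n_1\alpha)^\gamma}+\frac{C}{\eps^2n_2\alpha}.
\]
(ii) For any sequence of levels $(\alpha_n)$, we have $\mathcal R_n(D^*,\alpha_n)\to0$ if and only if $n\alpha_n\to\infty$. This condition is necessary for every calibrated depth.
\end{corollary}

\begin{proof}
(i) Put $e=\eps/8$. Condition on the first sample, and suppose that the symmetric difference of the two level sets has probability at most $e^{1/(1-1/r)}\alpha$. Theorem \ref{thm:main} bounds the probability that this fails by the first term.

Let $U$ and $W$ be the numerator and denominator of the estimator, each divided by $n_2\alpha$. By H\"older's inequality,
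\[
|\CCTE|\le M,\qquad|\E U-\CCTE|\le eM,\qquad|\E W-1|\le e,
\]
and the variances of $U$ and $W$ are at most $2M^2/(n_2\alpha)$ and $2/(n_2\alpha)$. So outside an event of probability $4/(e^2n_2\alpha)$ we have $|U-\CCTE|\le2eM$ and $|W-1|\le2e$. These give $|U/W-\CCTE|\le8eM$.

(ii) Sufficiency follows from (i) with $r=\infty$, after splitting the sample in two. For necessity, fix $P$ and compare $Y=0$ with $Y=\ind_{X\in\LL_D(\alpha)}$. The two values of the $\CCTE$ are $0$ and $1$, and the two samples coincide with probability $(1-\alpha)^n$. Hence $\mathcal R_n(D,\alpha)\ge(1-\alpha)^n/2$.
\end{proof}

\subsection{Equivariant selection in a convex cone}\label{sec:selection}

Two scenarios $x,y$ are ordered according to the sign of $q(x)-q(y)$, which is a linear form in $q$. The task is thus to select a point in a cone so that its position relative to most hyperplanes of a random family can be learned. We solve this problem in general.

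Let $V$ be a real vector space of dimension $m\ge2$, and let $\Theta\subset V$ be an open convex cone with $0\notin\Theta$. Nonzero vectors and linear forms are considered up to a positive factor. Halfspaces of $V$ are closed and have $0$ on their boundary. For a law $\pi$ on $\Theta$ and $t\in(0,1)$, define the \emph{central cone}
\[
K_t(\pi)=\bigcap\{H:\ H\text{ is a halfspace and }\pi(H)>1-t\}.
\]
It is nontrivial for $t\le1/m$ (Lemma \ref{lem:cones}). For a cone $K$, let $\Cut(K)$ be the set of forms $w\in V^*$ that take both positive and negative values on $K$. A law $\mu$ on $V^*$ is \emph{diffuse} if $\mu\{w:w(\theta)=0\}=0$ for every $\theta\ne0$.

A \emph{procedure} is a randomized rule that receives independent draws from a law on $\Theta$ and from a diffuse law on $V^*$, and returns a point of $\Theta$. It has no other knowledge of these laws. It is \emph{equivariant} if, for each $g\in GL(V)$ with $g\Theta=\Theta$, replacing the inputs $\theta,w$ by $g\theta,w\circ g^{-1}$ transforms the law of the output by $g$. Set
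\[
\tau=\frac1{5m},\qquad\rho=1-\frac1{40m}.
\]

\begin{theorem}\label{thm:selection}
There are a constant $\Lambda=\Lambda(m)\ge2$ and a sequence of equivariant procedures, the $j$-th of which uses at most $\Lambda^j$ draws, with the following property. Let $\pi_0$ be any law on $\Theta$, let $\mu$ be any diffuse law, and let $\pi_j$ be the law of the output of the $j$-th procedure on draws from $\pi_0$ and $\mu$. Then the cones $K_j=K_\tau(\pi_j)$ satisfy
\[
K_{j+1}\subset K_j\qquad\text{and}\qquad\mu(\Cut(K_j))\le\rho^j\qquad(j\ge0).
\]
\end{theorem}

Averaging would shrink the cones in the Euclidean sense, but this is not enough: nearly all the hyperplanes may pass arbitrarily close to the limit.

\subsection{Depths of Mahalanobis type}\label{sec:maha}

Applied to quadratic polynomials, Theorem \ref{thm:selection} gives the functionals from which $D^*$ is built.

\begin{theorem}\label{thm:ellipsoid}
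(i) There are constants $C>0$ and $\gamma\in(0,1/2]$, depending only on $d$, with the following property. For each $a\in(0,1]$ there exist a map $P\mapsto q_{a,P}\in\mathcal Q$ on $\Pac$, affine equivariant up to a positive factor, and estimators $\hat q_n$, such that for all $P\in\Pac$ and $n\ge1$,
\[
\E\sup_{0\le\beta\le a}P\big[T_{\hat q_n}(\beta)\,\Delta\,T_{q_{a,P}}(\beta)\big]\le Ca\,(na)^{-\gamma}.
\]
(ii) Let $\eta>0$. If $C$ and $\gamma$ may also depend on $\eta$, then the maps and estimators can be chosen so that, in addition, $\overline{\hat q_n}-\overline{q_{a,P}}=O_\PP(n^{-1/2+\eta})$ for every fixed $a$ and $P\in\Pac$.
\end{theorem}

For $a=1$, the rank $R_{q_{1,P}}$ is a calibrated depth with ellipsoidal regions. Part (ii) shows that uniformity costs little at a fixed law: the centre and shape converge almost as fast as the sample mean and covariance, and no moment is needed. However, the univariate rate cannot hold uniformly, whichever centre and shape are used.

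\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$. Let $D$ be a calibrated depth such that $\LL_D(\alpha)$ is the complement of an ellipsoid for every $P\in\Pac$. There are $c>0$ and $n_0$, depending only on $d$ and $\alpha$, such that
\[
\mathcal R_n(D,\alpha)\ge n^{-1/2}\,e^{c\sqrt{\log n}}\qquad(n\ge n_0).
\]
\end{theorem}

\begin{remark}
The exponent $\gamma$ given by our proof is very small, and the estimators are not designed for computation. We do not determine the best exponent, nor whether non-ellipsoidal regions can reach the rate $n^{-1/2}$. The proof of Theorem \ref{thm:lower} shows that a uniform rate $n^{-1/2+o(1)}$ for ellipsoidal regions would imply that $N$ points in the plane have at most $N^{1+o(1)}$ halving lines, the bound conjectured by Erd\H{o}s, Lov\'asz, Simmons and Straus \cite{ELSS}.
\end{remark}

\section{An illustration}\label{sec:ill}

Let $MHD$ be the Mahalanobis depth based on the mean and covariance. Let $HD(x,P)$ be the halfspace depth, that is, the least mass of a closed affine halfspace containing $x$. Two concentric shells show that neither depth has a distribution-free guarantee.

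\begin{proposition}\label{prop:classical}
For $D\in\{MHD,HD\}$, every $\alpha\in(0,1)$ and every $n$, we have $\mathcal R_n(D^\circ,\alpha)\ge(1-\alpha)/4$. This holds even if $X$ is required to satisfy $|X|\le3$.
\end{proposition}

\begin{proof}
For $h\in[0,1)$, let $P_{h,0}$ be the law of $(J+hW)U$. Here $J,W,U$ are independent, $U$ is uniform on the unit sphere, $W$ is uniform on $[0,1]$, and $J\in\{1,2\}$ equals $2$ with probability $\alpha/2$. Let $P_{h,\eps}$ have density $1+\eps U_1\ind_{J=2}$ with respect to $P_{h,0}$. Put $b=\alpha/(2-\alpha)$.

Under $P_{h,0}$ with $h>0$, both depths decrease strictly with $|x|$ on the support. The lower level set of $D^\circ$ at level $\alpha$ is therefore $\{J=2\}\cup\{W\ge1-b\}$, up to a null set. Let $Y$ be its indicator, so that the $\CCTE$ equals $1$.

As $h\to0$, $D(\cdot,P_{h,\eps})$ converges uniformly to the continuous function $D(\cdot,P_{0,\eps})$. We claim that, uniformly on the unit sphere,
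\[
D(x,P_{0,\eps})=c_0+c_1\eps x_1+o(\eps),\qquad c_0,c_1>0.
\]
For $MHD$, the perturbation moves the mean to $\eps\alpha e_1/d$ and preserves the second moments, which gives the claim. For $HD$, the halfspace with inner unit normal $u$ and boundary through $x$ has mass $g(\langle u,x\rangle)+\eps u_1k(\langle u,x\rangle)$. The functions $g,k$ are continuous, $g$ is strictly decreasing on $[-1,1]$, and $g(1),k(1)>0$. The minimizing $u$ thus tends to $x$ uniformly, and the claim follows. On the sphere of radius $2$, both depths have a limit smaller than $c_0$.

Now let $h\to0$ and then $\eps\to0$. Up to a set of vanishing probability, the lower level set under $P_{h,\eps}$ consists of the outer shell and of the points of the inner shell where $U_1$ is below its $b$-quantile. Since $U$ and $W$ are independent, the $\CCTE$ of the same function $Y$ of $X$ tends to $(1+b)/2$. The total variation distance between the two samples is at most $n\eps$. Le Cam's bound gives $\mathcal R_n\ge(1-b)/4\ge(1-\alpha)/4$.
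\end{proof}

\section{Proofs of Section \ref{sec:main}}\label{sec:proofs}

We first deduce Theorem \ref{thm:main} from Theorem \ref{thm:ellipsoid}(i). We then prove Theorem \ref{thm:selection}, and deduce Theorem \ref{thm:ellipsoid} from it. The proof of Theorem \ref{thm:lower} is independent of the others.

\subsection*{Proofs of Section \ref{sec:ccte}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: the depth.} We peel the law from the outside, using a different quadratic polynomial at each dyadic scale. For $k\ge0$ and $t\in[0,2]$, put $a_k=2^{-k}$, $q_k=q_{a_k,P}$, and
\[
\beta_k(t)=\min\{a_k,(t-a_k)_+\},\qquad S(t)=\bigcup_{k\ge0}T_{q_k}(\beta_k(t)),\qquad F(t)=P[S(t)].
\]
We have $\sum_k\beta_k(t)=t$ and $\max_k\beta_k(t)\ge t/4$. Hence $F$ is nondecreasing and $1$-Lipschitz, with $F(0)=0$, $F(2)=1$ and $F(t)\ge t/4$. Define
\[
G(x)=\inf\{t:x\in S(t)\}\quad(\inf\varnothing=2),\qquad D^*(x,P)=F(G(x)).
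\]

Since the $\beta_k$ are continuous and $T_q$ is defined by a strict inequality, $\{G<t\}=S(t)$. So $G(X)$ has the continuous distribution function $F$, which gives \textbf{(D5)}. For $\alpha\in(0,1]$ and $t=\min F^{-1}(\{\alpha\})>0$, we have $\{D^*<\alpha\}=S(t)$. The complement of this set is an intersection of closed ellipsoids, which gives \textbf{(D3)} and \textbf{(D4)}. The equivariance of the $q_k$ gives \textbf{(D1)}, and hence \textbf{(D2)}.

If $P$ is invariant under the orthogonal group, equivariance forces each $q_k$ to be proportional to $q=|x|^2$. Then $S(t)=T_q(F(t))$, so $D^*=R_q$. The elliptical case follows from \textbf{(D1)}.

\step{Step 2: the estimator.} We may assume $n\ge3$. Take three disjoint subsamples of size $n'=\lfloor n/3\rfloor$, and let $P'$ and $P''$ be the empirical measures of the second and third. If $n'a_k\ge1$, compute the estimator $\hat q_k$ of $q_k$ on the first subsample and set
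\[
\hat T_k(\beta)=\{x:P'[\hat q_k\ge\hat q_k(x)]<\beta\}.
\]
Otherwise set $\hat T_k(\beta)=\varnothing$. Define $\hat S$ and $\hat G$ from these sets as in Step 1, and put
\[
D_n^*(x)=P''[\hat G\le\hat G(x)].
\]

Suppose $n'a_k\ge1$ and $0<\beta\le a_k$. The sets $\hat T_k(\beta)$ and $T_{\hat q_k}(\beta)$ are nested. The probability content of the former is distributed as the $\lceil n'\beta\rceil$-th of $n'$ uniform order statistics. So their symmetric difference has expected mass at most $C\sqrt{a_k/n}$. Together with Theorem \ref{thm:ellipsoid}(i), this gives
\[
\E\,P[\hat T_k(\beta)\,\Delta\,T_{q_k}(\beta)]\le Ca_k(na_k)^{-\gamma}.
\]
This bound is trivially true when $n'a_k<1$. Summing over the $k$ with $a_k<t$, we obtain
\begin{equation}\label{eq:S}
\E\,P[\hat S(t)\,\Delta\,S(t)]\le Ct^{1-\gamma}n^{-\gamma}.
\end{equation}

\step{Step 3: the level sets.} Choose $t_\pm$ with $F(t_\pm)=\alpha(1\pm\eps/4)$, so that $t_\pm\le5\alpha$. If $\alpha(1+\eps/4)>1$, read both $S(t_+)$ and $\hat S(t_+)$ as $\R^d$. Consider the inequalities
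\[
P[\hat S(t_\pm)\,\Delta\,S(t_\pm)]<\eps\alpha/8,\qquad|(P''-P)[\hat S(t_\pm)]|<\eps\alpha/8.
\]
When the first pair holds, $P[\hat S(t_\pm)]\le2\alpha$, so the left sides of the second pair have conditional mean at most $\sqrt{2\alpha/n'}$. By \eqref{eq:S} and Markov's inequality, all four hold with probability at least $1-C\eps^{-1}(n\alpha)^{-\gamma}$.

They imply $P''[\hat S(t_-)]<\alpha<P''[\hat S(t_+)]$, and therefore $\hat S(t_-)\subset\LL_n(\alpha)\subset\hat S(t_+)$. We also have $S(t_-)\subset\LL_{D^*}(\alpha)\subset S(t_+)$. The symmetric difference of the two level sets thus has mass at most $\eps\alpha/2+\eps\alpha/4$.
\end{proof}

\subsection*{Proofs of Section \ref{sec:selection}}

Write $\|\pi-\pi'\|$ for the supremum of $|\pi(H)-\pi'(H)|$ over halfspaces.

\begin{lemma}\label{lem:cones}
(i) The cone $K_t(\pi)$ decreases with $t$ and lies in every closed convex cone of $\pi$-mass greater than $1-t$. Moreover $K_t(\pi)\setminus\{0\}\subset\Theta$, and $K_t(\pi)\ne\{0\}$ if $t\le1/m$.

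(ii) If $\|\pi-\pi'\|\le e$, then $K_{t+e}(\pi)\subset K_t(\pi')$.

(iii) If $\pi$ is the empirical measure of $M$ points, then $K_t(\pi)$ is defined by a number of linear inequalities that is bounded in terms of $M$ and $m$.
\end{lemma}

\begin{proof}
A closed convex cone is an intersection of halfspaces, which gives the first assertion. Let $u$ be a linear form positive on $\Theta$, and regard $\pi$ as a law on $\Theta\cap\{u=1\}$. Some compact convex subset of this section has mass greater than $1-t$, so $K_t(\pi)\setminus\{0\}\subset\Theta$. By the centerpoint theorem \cite{Rad} in dimension $m-1$, some point of $\{u=1\}$ lies in every closed convex set of mass greater than $1-1/m$. This completes (i).

Part (ii) follows from the definition. In (iii), $K_t(\pi)$ is the intersection of the cones generated by the subfamilies of more than $(1-t)M$ of the points.
\end{proof}

In particular, central cones are pointed. Next we choose a point in a cone. For a closed convex cone $K\subset\R^m$, let $\Pi_K$ be the metric projection onto $K$. With $Z$ standard Gaussian, put
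\[
\st(K)=\E\,\Pi_KZ,\qquad\delta(K)=\E|\Pi_KZ|^2\in[0,m].
\]
The first is a conic version of the Steiner point, and the second is the statistical dimension of Amelunxen et al.\ \cite{ALMT}.

\begin{lemma}\label{lem:steiner}
(i) We have $\st(K)\in K$, $|\st(K)|\le\sqrt m$, and $\langle\st(K),y\rangle\ge0$ for all $y\in K$. If $K$ is pointed and $K\ne\{0\}$, then $|\st(K)|\ge c_m$, where $c_m>0$ depends only on $m$.

(ii) If $K\subset K'$, then $|\st(K)-\st(K')|^2\le\delta(K')-\delta(K)$.

(iii) If each unit vector of either cone $K,K'$ is within distance $h$ of the other cone, then $|\st(K)-\st(K')|^2\le2mh$.
\end{lemma}

\begin{proof}
Write $p=\Pi_KZ$ and $p'=\Pi_{K'}Z$. Recall that $\langle Z-p,p\rangle=0$ and that $\langle Z-p,y\rangle\le0$ for $y\in K$. The first three assertions follow by taking expectations.

If $K$ is pointed and nontrivial, some linear form is positive on $K\setminus\{0\}$, and $p\ne0$ with positive probability. So $\st(K)\ne0$. Let $u=\st(K)/|\st(K)|\in K$. Then $\langle p,u\rangle\ge0$ always. Since $\Pi_K$ is $1$-Lipschitz, $\langle p,u\rangle\ge1$ when $|Z-2u|\le1$. Thus $|\st(K)|=\E\langle p,u\rangle\ge\PP[|Z-2u|\le1]=:c_m$.

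In (ii) we have $p\in K'$, so $|Z-p|^2\ge|Z-p'|^2+|p-p'|^2$. This reads $|p-p'|^2\le|p'|^2-|p|^2$. In (iii),
\[
|p-p'|^2=\langle Z-p',p\rangle+\langle Z-p,p'\rangle\le|Z|\operatorname{dist}(p,K')+|Z|\operatorname{dist}(p',K)\le2h|Z|^2.
\]
In both cases we conclude by Jensen's inequality.
\end{proof}

To use $\st$ in $V$ we need a Euclidean structure. A \emph{frame} is a linear isomorphism $A:V\to\R^m$. Let $\theta^A=A\theta/|A\theta|$, and let $w^A$ be the unit vector representing a positive multiple of the form $w\circ A^{-1}$. Then $w(\theta)$ has the sign of $\langle w^A,\theta^A\rangle$. Given laws $\mu$ on $V^*\setminus\{0\}$ and $\nu$ on $V\setminus\{0\}$, call $A$ \emph{$\zeta$-balanced for $(\mu,\nu)$} if the matrix
\[
\mathcal M(A)=\int w^A\otimes w^A\,d\mu-\frac12\int\theta^A\otimes\theta^A\,d\nu-\frac1{2m}I
\]
has operator norm at most $\zeta$. For $\zeta\le1/(4m)$ this implies
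\begin{equation}\label{eq:spread}
\int w^A\otimes w^A\,d\mu\succeq\frac1{4m}I.
\end{equation}
Call $A$ and $B$ \emph{aligned} if $BA^{-1}$ is symmetric positive definite. By polar decomposition, any $B$ can be aligned with $A$ by an orthogonal map, and this preserves balance. Two balanced frames may be very far apart. The next lemma shows that they still produce nearly the same unit vectors.

\begin{lemma}\label{lem:frames}
(i) If $A$ and $B$ are aligned and $\zeta$-balanced for $(\mu,\nu)$, then
\[
\int|w^A-w^B|^2d\mu+\frac12\int|\theta^A-\theta^B|^2d\nu\le4m^2\zeta.
\]
(ii) Let $\mu$ be diffuse, let $\zeta>0$, and let $\hat\mu,\hat\nu$ be empirical measures of $N$ draws from $\mu,\nu$. If $N$ is large enough in terms of $m$ and $\zeta$, then almost surely $(\hat\mu,\hat\nu)$ has a $0$-balanced frame, unique up to a scalar and an orthogonal map. With probability at least $1-\zeta$, this frame is $\zeta$-balanced for $(\mu,\nu)$.
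\end{lemma}

\begin{proof}
(i) We adapt the argument of \cite{HM}. After a common orthogonal map, $BA^{-1}$ is diagonal with positive nonincreasing entries. For a unit vector $x$, let $\Sigma_k(x)=\sum_{i\le k}x_i^2$. Then
\[
\Delta_k(\theta)=\Sigma_k(\theta^B)-\Sigma_k(\theta^A)\ge0,\qquad\Delta_k(w)=\Sigma_k(w^A)-\Sigma_k(w^B)\ge0.
\]
Summing the first $k$ diagonal entries of $\mathcal M(A)-\mathcal M(B)$ gives $\int\Delta_k\,d\mu+\frac12\int\Delta_k\,d\nu\le2m\zeta$. The coordinates of $\theta^A$ and $\theta^B$ have the same signs, so
\[
|\theta^A-\theta^B|^2\le\sum_i\big|(\theta_i^A)^2-(\theta_i^B)^2\big|\le2\sum_k\Delta_k(\theta).
\]
The same holds for $w$, and (i) follows.

(ii) Identify $V$ with $\R^m$ and let $N\ge4m^2$. On $\{|\det A|=1\}$, consider
\[
\Phi(A)=\frac1N\sum_i\log|w_i\circ A^{-1}|+\frac1{2N}\sum_i\log|A\theta_i|.
\]
Almost surely any $m$ of the $w_i$ are linearly independent. So there is $c'>0$, depending on the sample, such that for every unit vector $v$ at most $m-1$ indices satisfy $|w_i(v)|<c'$.

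Let $e^{-x}$ be the least singular value of $A$, attained at the unit vector $v$. The largest singular value is at most $e^{(m-1)x}$. Hence
\[
|A\theta_i|\ge e^{-x}|\theta_i|,\qquad|w_i\circ A^{-1}|\ge\max\big\{e^x|w_i(v)|,\ e^{-(m-1)x}|w_i|\big\}.
\]
It follows that $\Phi(A)\ge x\big(\frac12-\frac{m(m-1)}N\big)-C'\ge x/4-C'$, with $C'$ depending on the sample. So $\Phi$ attains its minimum. At a minimizer $A$, differentiate along $e^{tH}A$ with $H$ symmetric of trace zero. This shows that the empirical version of $\mathcal M(A)$ is a scalar matrix. Its trace is zero, so it vanishes.

If $A,B$ are aligned and $0$-balanced for $(\hat\mu,\hat\nu)$, then (i) shows that every $w_i^A$ is an eigenvector of $BA^{-1}$. These are more than $m$ vectors in general position, so $BA^{-1}$ is scalar.

Finally, for a unit vector $u$ we have $\int\langle w^A,u\rangle^2d\mu=\int_0^1\mu[\langle w^A,u\rangle^2>t]\,dt$. The sets on the right are positivity sets of quadratic forms in $w$, and such sets form a class of VC dimension at most $m^2$. The same holds for $\nu$. By \eqref{eq:VC}, for large $N$ the empirical and true matrices $\mathcal M(A)$ are within $\zeta$ for all $A$ simultaneously, with probability at least $1-\zeta$.
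\end{proof}

The following lemma is the main step.

\begin{lemma}\label{lem:step}
There is an equivariant procedure, using a number of draws that depends only on $m$, with the following property. For every law $\pi$ on $\Theta$ and every diffuse $\mu$, the law $\pi'$ of its output satisfies
\[
K_\tau(\pi')\subset K_{3\tau}(\pi)\qquad\text{and}\qquad\mu\big(\Cut(K_\tau(\pi'))\big)\le1-\frac1{10m}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a centre in a given frame.} Define
\[
z(A,\pi)=\frac1\tau\int_{4\tau}^{5\tau}\st(AK_t(\pi))\,dt\ \in\ AK_{4\tau}(\pi).
\]
We first check that this average is not small. Write $s_t=\st(AK_t(\pi))$. The cones are nested, and they are nontrivial because $5\tau=1/m$. So Lemma \ref{lem:steiner}(i) gives $0\le\langle s_t,s_{t'}\rangle\le m$ and $|s_t|\ge c_m$. For $t,t'$ independent and uniform on $[4\tau,5\tau]$,
\[
|z(A,\pi)|^2=\E\langle s_t,s_{t'}\rangle\ge\frac1m\E\langle s_t,s_{t'}\rangle^2=\frac1m\operatorname{tr}\big[(\E\,s_t\otimes s_t)^2\big]\ge\frac{c_m^4}{m^2}.
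\]
Thus $\kappa\le|z(A,\pi)|\le\sqrt m$ for all $A$ and $\pi$, where $\kappa=c_m^2/m$. Set $\eps=\kappa/(4\sqrt{8m})$.

Next let $\|\tilde\pi-\pi\|\le e\le\tau$, and write $\delta_t=\delta(AK_t(\pi))$. Both $K_t(\pi)$ and $K_t(\tilde\pi)$ lie between $K_{t+e}(\pi)$ and $K_{t-e}(\pi)$. By Lemma \ref{lem:steiner}(ii), the integrands defining $z(A,\pi)$ and $z(A,\tilde\pi)$ differ by at most $2(\delta_{t-e}-\delta_{t+e})^{1/2}$. Since $\int_{4\tau}^{5\tau}(\delta_{t-e}-\delta_{t+e})\,dt\le2em$, we obtain
\begin{equation}\label{eq:zpi}
|z(A,\tilde\pi)-z(A,\pi)|\le7m\sqrt e\qquad\text{for every frame }A.
\end{equation}

\step{Step 2: the centre hardly depends on the balanced frame.} Let $\hat\pi_M$ be the empirical measure of $M$ draws from $\pi$, let $t$ be uniform on $[4\tau,5\tau]$, and put $\mathbf K=K_t(\hat\pi_M)$. Draw $w_1,\dots,w_M$ from $\mu$. The cones
\[
\mathbf K\cap\{\pm w_1\ge0\}\cap\dots\cap\{\pm w_M\ge0\}
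\]
cover $\mathbf K$, and each is generated by its extreme rays. Let $\mathcal S$ be the set of all these rays. By Lemma \ref{lem:cones}, $1\le|\mathcal S|\le L_0$ with $L_0=L_0(M,m)$. Let $\nu$ be the law of a uniformly chosen element of $\mathcal S$.

We claim that $M$ and $\zeta_0\le1/(4m)$ can be chosen, depending only on $m$, so that
\begin{equation}\label{eq:zframe}
|z(A,\pi)-z(B,\pi)|\le\eps
\end{equation}
whenever $A$ and $B$ are aligned and $\zeta_0$-balanced for $(\mu,\nu)$.

Fix such frames. By \eqref{eq:VC} and \eqref{eq:zpi}, for large $M$ the vector $\E\st(A\mathbf K)=\E z(A,\hat\pi_M)$ is within $\eps/4$ of $z(A,\pi)$, and likewise for $B$. Let $\mathcal E$ be the event that
\[
\frac1M\sum_iw_i^A\otimes w_i^A\succeq\frac1{8m}I\qquad\text{and}\qquad\frac1M\sum_iw_i^B\otimes w_i^B\succeq\frac1{8m}I.
\]
By \eqref{eq:spread} and Chebyshev's inequality in the Frobenius norm, $\PP(\mathcal E^c)\le128m^2/M$. Fix $M$ so large that also $2\sqrt m\cdot128m^2/M\le\eps/4$.

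Suppose $\mathcal E$ holds, and let $y\in A\mathbf K$ be a unit vector. Write $y=\sum\lambda_\theta\theta^A$ with $\lambda_\theta\ge0$, where $\theta$ runs over the extreme rays of one of the covering cones. The function $\psi(x)=M^{-1}\sum_i|\langle w_i^A,x\rangle|$ is linear on the image of that cone under $A$. On unit vectors, $\psi$ takes values in $[1/(8m),1]$. Hence $\sum\lambda_\theta\le8m$. The point $\sum\lambda_\theta\theta^B$ of $B\mathbf K$ is therefore within $8mh$ of $y$, where $h=\max_{\theta\in\mathcal S}|\theta^A-\theta^B|$.

The roles of $A$ and $B$ can be exchanged, so Lemma \ref{lem:steiner}(iii) gives $|\st(A\mathbf K)-\st(B\mathbf K)|\le4m\sqrt h$ on $\mathcal E$. By Lemma \ref{lem:frames}(i),
\[
\E h^2\le L_0\int|\theta^A-\theta^B|^2d\nu\le8m^2L_0\zeta_0.
\]
Choose $\zeta_0$ so that $4m(8m^2L_0\zeta_0)^{1/4}\le\eps/4$. Adding the four errors proves \eqref{eq:zframe}.

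\step{Step 3: the procedure.} Fix $\zeta\in(0,\zeta_0]$ such that
\[
7m\sqrt\zeta\le\eps\qquad\text{and}\qquad2\zeta+\frac{m^3\zeta}{\eps^2}\le\frac\tau{40m}.
\]
Take $N$ independent draws from each of $\pi,\mu,\nu$, with empirical measures $\hat\pi,\hat\mu,\hat\nu$. A draw from $\nu$ costs $2M$ draws from $\pi$ and $\mu$. Let $B$ be a $0$-balanced frame for $(\hat\mu,\hat\nu)$, and return
\[
\theta'=B^{-1}z(B,\hat\pi)\ \in\ K_{4\tau}(\hat\pi)\setminus\{0\}\subset\Theta.
\]
By the uniqueness in Lemma \ref{lem:frames}(ii), the ray of $\theta'$ does not depend on the choice of $B$. No other step uses coordinates, so the procedure is equivariant.

Let $\mathcal G$ be the event that $\|\hat\pi-\pi\|\le\zeta$ and that $B$ is $\zeta$-balanced for $(\mu,\nu)$. Choose $N=N(m)$ so that $\PP(\mathcal G)\ge1-2\zeta>1-\tau$. On $\mathcal G$ we have $\theta'\in K_{3\tau}(\pi)$. Lemma \ref{lem:cones}(i) then gives $K_\tau(\pi')\subset K_{3\tau}(\pi)$.

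\step{Step 4: the signs.} Since $\PP(\mathcal G)>0$, there is a deterministic frame $A$ that is $\zeta$-balanced for $(\mu,\nu)$. Put $z=z(A,\pi)$ and $W=\{w:|\langle w^A,z\rangle|\ge4\eps\}$. Outside $W$ we have $\langle w^A,z/|z|\rangle^2\le1/(8m)$. So \eqref{eq:spread} gives $\mu(W)\ge1/(8m)$.

On $\mathcal G$, align $B$ with $A$. By \eqref{eq:zpi} and \eqref{eq:zframe}, $|z(B,\hat\pi)-z|\le2\eps$. Therefore
\[
\big|\langle w^B,z(B,\hat\pi)\rangle-\langle w^A,z\rangle\big|\le2\eps+\sqrt m\,|w^A-w^B|.
\]
For $w\in W$, it follows that $w(\theta')\langle w^A,z\rangle>0$ unless $|w^A-w^B|\ge2\eps/\sqrt m$. By Lemma \ref{lem:frames}(i), the exceptional forms have $\mu$-mass at most $m^3\zeta/\eps^2$. Let $\varphi(w)=\PP[w(\theta')\langle w^A,z\rangle\le0]$. Fubini's theorem gives
\[
\int_W\varphi\,d\mu\le2\zeta+\frac{m^3\zeta}{\eps^2}\le\frac\tau{40m}.
\]
So $\varphi<\tau$ on a subset of $W$ of mass at least $\frac1{8m}-\frac1{40m}=\frac1{10m}$. For each $w$ in this subset, one of the halfspaces $\{\pm w\ge0\}$ has $\pi'$-mass greater than $1-\tau$. Hence $w\notin\Cut(K_\tau(\pi'))$.
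\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:selection}]
Write $U_j=\Cut(K_j)$, and suppose $\mu(U_j)\le\rho^j$, which is true for $j=0$. We apply Lemma \ref{lem:step} to a law $\mu_j$ that favours the forms whose sign is still unsettled.

Put $e=1/(40m)$. A draw from $\mu_j$ is obtained as follows. Take $M_0$ draws from $\pi_j$, with empirical measure $\hat\pi$, and let $\hat K=K_{2\tau}(\hat\pi)$. Draw $\lceil2\rho^{-j}\log(1/e)\rceil$ forms from $\mu$, and return the first that lies in $\Cut(\hat K)$. If there is none, return one more draw from $\mu$. The law $\mu_j$ is dominated by a multiple of $\mu$, so it is diffuse. By \eqref{eq:VC}, we can choose $M_0=M_0(m)$ so that, with probability at least $1-e$,
\begin{equation}\label{eq:sandwich}
K_{3\tau}(\pi_j)\subset\hat K\subset K_j.
\end{equation}

Let $\pi_{j+1}$ be the law given by Lemma \ref{lem:step} for $(\pi_j,\mu_j)$, where every draw uses fresh inputs. Then $K_{j+1}\subset K_{3\tau}(\pi_j)\subset K_j$. If $\mu(\Cut(K_{3\tau}(\pi_j)))\le\rho^j/2$, we already have $\mu(U_{j+1})\le\rho^{j+1}$.

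Otherwise, \eqref{eq:sandwich} implies that $\Cut(\hat K)$ is a subset of $U_j$ of mass at least $\rho^j/2$. Given such a $\hat K$, the search fails with probability at most $e$. When it succeeds, its result has law $\mu(\cdot\mid\Cut(\hat K))$. Hence
\[
\frac1{10m}\le\mu_j(U_{j+1}^c)\le2e+2\rho^{-j}\mu(U_j\setminus U_{j+1}).
\]
So $\mu(U_j\setminus U_{j+1})\ge\rho^j/(40m)$, and again $\mu(U_{j+1})\le\rho^{j+1}$.

All steps are equivariant. If one draw from $\pi_j$ costs $N_j$ draws from $\pi_0$ and $\mu$, then $N_0=1$ and $N_{j+1}\le C(N_j+2^j)$ with $C\ge1$. Thus $N_j\le\Lambda^j$ with $\Lambda=2C$.
\end{proof}

\subsection*{Proofs of Section \ref{sec:maha}}

Let $\tilde V$ be the space of polynomials of degree at most $2$ on $\R^d$, and let $\tilde\Theta$ be the cone of those with positive definite Hessian. Let $V$ be the quotient of $\tilde V$ by the constants, and let $\Theta=\mathcal Q$. Then $m=\dim V=d(d+3)/2$.

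For a nontrivial polyhedral cone $K$ contained in $\Theta\cup\{0\}$ or in $\tilde\Theta\cup\{0\}$, let $\cen(K)$ be the sum of the generators of its extreme rays, each normalized to have Hessian determinant $1$. Let $\hat\pi$ be the empirical measure of $N$ draws from $\pi$. By \eqref{eq:VC} and Lemma \ref{lem:cones},
\begin{equation}\label{eq:amplify}
\PP\big[\cen(K_{2t}(\hat\pi))\notin K_t(\pi)\big]\le Ce^{-cN},
\end{equation}
both for $t=\tau$ in $V$ and for $t=1/(2m+2)$ in $\tilde V$.

The next lemma confines all relevant tails to one set, which can be sampled at a cost of order $1/a$. This is what makes $na$ the effective sample size.

\begin{lemma}\label{lem:init}
For $a\in(0,1]$ and $P\in\Pac$, there are a law $\pi_0$ on $\Theta$, a law $Q\in\Pac$ and a Borel set $\Gamma\subset\R^d$ such that:
\begin{itemize}
\item[(i)] a draw from $\pi_0$ or from $Q$ can be produced from at most $C/a$ observations, by an affine equivariant rule that does not depend on $P$;
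\item[(ii)] $T_q(a)\subset\Gamma$ for every nonzero $q\in K_\tau(\pi_0)$;
\item[(iii)] $P(E)\le Ca\,Q(E)$ for every Borel set $E\subset\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
The L\"owner ellipsoid of a finite set that affinely spans $\R^d$ is the unique ellipsoid of least volume containing it. By John's theorem \cite{Joh}, it is also the L\"owner ellipsoid of those points of the set that lie on its boundary.

Put $b=1/(2m+2)$ and $\ell=\lfloor b/(2a)\rfloor$. If $\ell\le d$, then $a\ge c$. In that case take $\Gamma=\R^d$ and $Q=P$, and let $\pi_0$ be the law of the polynomial defining the L\"owner ellipsoid of $d+1$ observations.

Now let $\ell>d$. Write the L\"owner ellipsoid of $\ell$ observations as $\{\mathbf f\le0\}$ with $\mathbf f\in\tilde\Theta$. Let $\tilde\pi$ be the law of $\mathbf f$, and put
\[
\tilde K=K_b(\tilde\pi),\qquad\Gamma=\{x:\PP[\mathbf f(x)>0]\ge b\}.
\]
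We claim that every nonzero $f\in\tilde K$ satisfies
\begin{equation}\label{eq:tail}
\{f>0\}\subset\Gamma\qquad\text{and}\qquad P[f>0]\ge a.
\end{equation}
If $x\notin\Gamma$, the halfspace $\{f:f(x)\le0\}$ has $\tilde\pi$-mass greater than $1-b$, so it contains $\tilde K$. This proves the inclusion.

For the inequality, define on $\tilde\Theta$
\[
\size(f)=\frac{-\min f}{(\det\nabla^2f)^{1/d}},\qquad v=\inf\{\size(f):P[f>0]<a\}\ge0.
\]
When $\size(f)>0$, the volume of $\{f\le0\}$ is a constant times $\size(f)^{d/2}$. Let $v'>v$. Some ellipsoid of size less than $v'$ has probability greater than $1-a$. It contains all $\ell$ observations with probability at least $1-\ell a>1-b$. Hence $\PP[\size(\mathbf f)\le v']>1-b$.

The set $\{\size\le v'\}$ is a convex cone, because $-\min f$ is convex in $f$ and $(\det\nabla^2f)^{1/d}$ is concave. It is closed in $\tilde\Theta$. Applying Lemma \ref{lem:cones}(i) to its closure and letting $v'\downarrow v$, we get $\size(f)\le v$ for every nonzero $f\in\tilde K$. Suppose such an $f$ had $P[f>0]<a$. Since $P[f=0]=0$, we would have $P[f+e>0]<a$ for some $e>0$, whereas $\size(f+e)<v$. This contradicts the definition of $v$ and proves \eqref{eq:tail}.

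By \eqref{eq:tail}, $f(x)\le0$ implies $R_f(x)\ge a$. So $T_f(a)\subset\{f>0\}\subset\Gamma$. By \eqref{eq:amplify}, a bounded number of draws from $\tilde\pi$ produces a polynomial that lies in $\tilde K$ with probability greater than $1-\tau$. Let $\pi_0$ be the law of its class in $V$. The image of $\tilde K$ in $V$ is a closed convex cone, because $\tilde K$ contains no nonzero constant. This image therefore contains $K_\tau(\pi_0)$, which proves (ii).

To draw from $Q$, take observations $X_0,\dots,X_\ell$ and choose uniformly one of those on the boundary of their L\"owner ellipsoid. Then $Q\le(\ell+1)P$, so $Q\in\Pac$. Almost surely no $m+1$ observations lie on a quadric, so there are at most $m$ candidates. If $X_0$ is outside the L\"owner ellipsoid of $X_1,\dots,X_\ell$, then it is a candidate, by John's theorem. By exchangeability, for $E\subset\Gamma$,
\[
Q(E)\ge\frac{\ell+1}m\int_E\PP[\mathbf f(x)>0]\,dP(x)\ge\frac{b^2}{2ma}P(E).
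\]
This is the counting behind the sampling lemma of G\"artner and Welzl \cite{GW}, and it proves (iii).

Finally, an affine bijection $g$ acts linearly on polynomials by $f\mapsto f\circ g^{-1}$, and multiplies all Hessian determinants by the same factor. So it commutes, up to positive factors, with all the operations above. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ellipsoid}]
\textbf{Step 1: the functional.} Take $\pi_0,Q,\Gamma$ from Lemma \ref{lem:init}. Let $\mu$ be the law of the form $q\mapsto q(x)-q(y)$, where $x,y$ are independent with law $Q$. It is diffuse, because the level sets of a nonconstant polynomial are Lebesgue null. Let $\pi_j$ and $K_j$ be given by Theorem \ref{thm:selection}. The $K_j$ are closed, nontrivial and nested, so their intersection contains a ray of $\Theta$.

This ray is unique. If $q,q'$ are nonzero points of $\bigcap_jK_j$, then
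\[
(q(x)-q(y))(q'(x)-q'(y))\ge0
\]
for $Q\otimes Q$-almost all pairs, and hence for all $x,y$ in the support of $Q$. At a Lebesgue density point $x$ of the support, $y$ can tend to $x$ with any limiting direction. So $\nabla q(x)$ and $\nabla q'(x)$ are collinear. This polynomial condition holds on a set of positive measure, hence everywhere. Choose affine coordinates in which $\nabla q(x)=x$ and $\nabla q'(x)=Hx+v$. Then $x\wedge Hx$ and $x\wedge v$ vanish identically. As $d\ge2$, the matrix $H$ is scalar and $v=0$.

Let $q_{a,P}$ span this ray. It is affine equivariant because $\pi_0$, $\mu$ and the procedures are.

\step{Step 2: proof of (i).} Let $q,q'\in K_j$ be nonzero and let $\beta\le a$. The sets $T=T_q(\beta)$ and $T'=T_{q'}(\beta)$ lie in $\Gamma$ and have the same $P$-mass. If $x\in T\setminus T'$ and $y\in T'\setminus T$, then $q(x)>q(y)$ and $q'(x)<q'(y)$. The corresponding form is thus in $\Cut(K_j)$. By Lemma \ref{lem:init}(iii),
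\[
P(T\Delta T')^2=4P(T\setminus T')P(T'\setminus T)\le Ca^2\,Q(T\setminus T')Q(T'\setminus T)\le Ca^2\rho^j.
\]

By \eqref{eq:amplify}, $C(j+1)$ draws from $\pi_j$ produce a point that lies in $K_j$ with probability at least $1-2^{-j}$. This costs at most $C_1(2\Lambda)^j/a$ observations, with $C_1=C_1(d)$. Let $\hat q_n$ be this point, for the largest $j$ such that $C_1(2\Lambda)^j\le na$. If there is no such $j$, choose $\hat q_n$ arbitrarily; the bound is then trivial. The expectation in (i) is at most $Ca\rho^{j/2}+2a2^{-j}$. This proves (i) with
\[
\gamma=\frac{\log(1/\rho)}{2\log(2\Lambda)}.
\]

\step{Step 3: proof of (ii).} Fix a large integer $r$. Before each step of the recursion in Theorem \ref{thm:selection}, replace $\pi_j$ by the following law $\pi_j'$. Using \eqref{eq:amplify} with $C\log r$ draws from $\pi_j$ each time, produce $r$ independent points that all lie in $K_j$ with probability at least $1-\tau/3$. Normalize them by $q\mapsto\bar q$, and let $\pi_j'$ be the law of their mean. This step is affine equivariant, and $K_\tau(\pi_j')\subset K_j$. So the induction and Steps 1 and 2 remain valid, with $\Lambda$ replaced by $Cr\log r$.

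Fix $a$ and $P$. The compact sets $\bar K_j=\{\bar q:q\in K_j\setminus\{0\}\}$ decrease to the point $\overline{q_{a,P}}$. At this point the differential of $q\mapsto\bar q$ is a projection. Choose a Euclidean norm on $V$ that makes this projection orthogonal, and let $\Delta_j$ be the diameter of $\bar K_j$. For large $j$, the map $q\mapsto\bar q$ is $2$-Lipschitz on $\conv\bar K_j$.

Given that the $r$ points all lie in $\bar K_j$, they are still independent. By Chebyshev's inequality, their mean then lies in a fixed ball of radius $\Delta_j\sqrt{3/(\tau r)}$ with probability at least $1-\tau/3$. The cone generated by the intersection of this ball with $\conv\bar K_j$ thus has $\pi_j'$-mass greater than $1-\tau$. It contains $K_\tau(\pi_j')$, and hence $K_{j+1}$. So $\Delta_{j+1}\le4\sqrt{3/(\tau r)}\,\Delta_j$ for large $j$.

The error of $\overline{\hat q_n}$ is therefore $O_\PP((C/r)^{j/2})$, where $j=\log n/\log(Cr\log r)+O(1)$. The constants $C$ depend only on $d$. Choosing $r$ large in terms of $d$ and $\eta$ gives (ii).
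\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Here constants depend on $d$ and $\alpha$. Write $\LL(P)$ for the lower level set at level $\alpha$ under $P$, and put
\[
e_n=\max\{\mathcal R_n(D,\alpha),n^{-1/2}\}=Ln^{-1/2}.
\]
We may assume that $L\le n^{1/12}$ and that $n$ is large. For even $N$, let $\mathfrak h(N)$ be the largest number of partitions of $N$ points of the plane into two equal halves by a line. T\'oth \cite{Tot} proved that $\mathfrak h(N)\ge Ne^{c\sqrt{\log N}}$ for large $N$. We build a short path of laws along which the boundary of $\LL(P)$ must pass through all these partitions.

\step{Step 1: neighbouring laws.} Call $P,P'$ \emph{neighbours} if $\int\sqrt{dP\,dP'}\ge\cos(1/(2\sqrt n))$. Their total variation distance is then at most $e_n$, and that of their $n$-th powers is at most $1/2$. For the cost $Y=\ind_{X\in\LL(P)}$, the $\CCTE$ equals $1$ under $P$ and $1-P'[\LL(P')\setminus\LL(P)]/\alpha$ under $P'$. By Le Cam's bound, $P'[\LL(P')\setminus\LL(P)]\le4e_n$. The same holds with $P$ and $P'$ exchanged, so
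\begin{equation}\label{eq:neigh}
P[\LL(P)\,\Delta\,\LL(P')]\le9e_n.
\end{equation}

For any two laws $P,P'$, the mixtures $\cos^2\phi\,P+\sin^2\phi\,P'$ at angles $\phi,\phi'$ have affinity at least $\cos(\phi-\phi')$, by the Cauchy--Schwarz inequality. So for $\lambda\in(0,1]$, the law $P$ is joined to $(1-\lambda)P+\lambda P'$ by a chain of neighbouring mixtures with at most $4\sqrt{n\lambda}+1$ steps.

\step{Step 2: reduction to the plane.} We use only laws invariant under $O(1)\times O(d-1)$. The map $x\mapsto(y_1,y_2)=(x_1^2,x_2^2+\dots+x_d^2)$ identifies them with laws on the positive quadrant, and preserves absolute continuity in both directions. By \textbf{(D1)}, $\LL(P)$ then becomes a halfplane
\[
H(u,t)=\{uy_1+(1-u)y_2\ge t\},\qquad0<u<1.
\]
We call $u$ its \emph{direction}.

Let $\xi$ be the squared first coordinate of a uniform point on the unit sphere. Choose $0<u_0<u_1<1$ such that $p_0=\alpha/\PP[\xi>u_0]$ and $p_1=\alpha/\PP[\xi<u_1]$ lie in $(\alpha,1)$. Fix a nondegenerate compact interval $I\subset(u_0,u_1)$. For $i\in\{0,1\}$ and a small $h>0$, to be chosen last, let $E_i$ be the law of
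\[
\varrho_i\cdot\Big(\frac\xi{u_i},\frac{1-\xi}{1-u_i}\Big).
\]
Here $\varrho_i$ is independent of $\xi$. It is uniform on $[1,1+h]$ with probability $p_i$, and uniform on $[0,h]$ otherwise. These laws are elliptical in $\R^d$. So $\LL(E_i)$ has direction $u_i$, and it contains the outer fraction $\alpha/p_i$ of each radial segment of the shell $\{1\le\varrho_i\le1+h\}$.

As $h\to0$, the two shells collapse onto segments through $(1,1)$. For $u\in I$, the halfplane $H(u,1)$ meets the first segment in $\{\xi\ge u_0\}$ and the second in $\{\xi\le u_1\}$. Hence
\begin{equation}\label{eq:anchor}
E_i[H(u,t)]\to\alpha\qquad\text{as }h\to0,\ t\to1,\quad\text{for }u\in I.
\end{equation}

Take $N$ points with $\mathfrak h(N)$ halving partitions, and one strictly separating line for each partition. These lines have distinct directions. After an affine map, they bound halfplanes $H_k$ with directions in $I$. Contract the configuration towards $(1,1)$ with ratio $h$. Put $\kappa=\min\{\alpha,1-\alpha\}$. Let $\nu$ spread mass $\kappa/N$ over a small disc around each point, the discs being disjoint from the lines. Let it also spread mass $\alpha-\kappa/2$ near $(2,2)$ and mass $1-\alpha-\kappa/2$ near $(\frac12,\frac12)$. For small $h$,
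\[
\nu(H_k)=\alpha,\qquad\nu(H_k\Delta H_l)\ge2\kappa/N\quad(k\ne l).
\]
Finally, put $P_i=(1-\lambda)E_i+\lambda\nu$, where $\lambda=c_0/L^2$ and $c_0\le1/2$ is a small constant.

\step{Step 3: the ends of the path.} Every law in the chain from $E_0$ to $P_0$ dominates $E_0/2$. By \eqref{eq:neigh},
\[
E_0[\LL(E_0)\,\Delta\,\LL(P_0)]\le18e_n(4\sqrt{n\lambda}+1)=72\sqrt{c_0}+18e_n.
\]
Suppose the direction of $\LL(P_0)$ were at least $\min I$. Its boundary would then cross the shell of $E_0$ transversally, and meet it only for $\xi$ in an interval of length $O(h)$. Every other radial segment would lie entirely inside or entirely outside $\LL(P_0)$. The left side above would thus be at least $\min\{\alpha,p_0-\alpha\}-o(1)$ as $h\to0$. This is impossible if $c_0$ is small, $n$ is large and $h$ is small.

So the direction of $\LL(P_0)$ is less than $\min I$. In the same way, the direction of $\LL(P_1)$ is greater than $\max I$.

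\step{Step 4: counting.} Join $P_0$ to $P_1$ by a chain of at most $5\sqrt n$ steps. Each law $P$ of this chain dominates $\lambda\nu$. By \eqref{eq:anchor}, it also satisfies $|P(H_k)-\alpha|\le e_n$ for all $k$, if $h$ is small.

By Step 3, for each $k$ the direction of $H_k$ lies between those of $\LL(P)$ and $\LL(P')$ for some step $(P,P')$. A convex combination of the parameters $(u,t)$ of these two halfplanes gives a halfplane $H$ with the direction of $H_k$, and
\[
\LL(P)\cap\LL(P')\subset H\subset\LL(P)\cup\LL(P').
\]
By \eqref{eq:neigh}, $P[H\Delta\LL(P)]\le9e_n$, so $|P(H)-\alpha|\le9e_n$. Since $H$ and $H_k$ are nested, $P[H\Delta H_k]\le10e_n$. Thus $P[H_k\Delta\LL(P)]\le19e_n$.

If two indices $k\ne l$ used the same step, we would get $2\lambda\kappa/N\le P[H_k\Delta H_l]\le38e_n$. Consequently,
\[
\mathfrak h(N)\le5\sqrt n\qquad\text{for every even }N<\frac{c_0\kappa\sqrt n}{19L^3}.
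\]
Take the largest such $N$, which is at least $c\sqrt n/L^3\ge cn^{1/4}$. T\'oth's bound then gives $L^3\ge c\,e^{c\sqrt{\log n}}$. For large $n$ this forces $L>1$, so that $e_n=\mathcal R_n(D,\alpha)$, and the theorem follows.
\end{proof}

\end{document}
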